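# Distributed Data-driven Unknown-input Observers without Global State Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven distributed unknown-input observer (DUIO) of Wei et al. requires every node to record the whole state offline. This paper considers linear time-invariant systems whose nodes record arbitrary subsets of the inputs and outputs, in separate experiments and under unmeasured disturbances. The data are noise-free and sufficiently exciting, and the order $n$ and the total number $r$ of inputs and disturbances are known. The system is controllable through $r$ independent channels, and its signals jointly satisfy the usual rank condition and have no invariant zeros. First, a rank test on the data is shown to be necessary and sufficient for the records to determine the system. Next, a data-driven DUIO of the standard consensus form is shown to exist if and only if this test holds and a model-based DUIO exists. Finally, for generic systems with $n\ge 2r+2$, or with no input recorded twice, the test is reduced to a count of shared signals. If $n\ge 2r^2+2$, the count only requires that the records with more than $r$ signals cover all signals and overlap in a connected pattern. One shared signal per overlap is then enough.

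## 1. Introduction

In distributed state estimation, each node usually has access to only some of the inputs of the monitored system. DUIOs address this by treating the other inputs as unknown. Model-based designs were given by Yang et al. (2022) and Cao and Wang (2023), and their hypotheses were relaxed by Zhao et al. (2026).

When no model is available, the observer must be obtained from data. Turan and Ferrari-Trecate (2022) and Disarò and Valcher (2023) solved the centralized problem. Wei et al. (2024) treated networks in which each node performs its own experiment, with its own inputs and sampling times. Their separate experiments fit together because every node records the entire state. In a sensor network, this is the measurement least likely to be available.

Without it, the records concern different variables along different trajectories, and it is unclear whether they describe a single system. Known results do not settle this question.

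The informativity conditions of Camlibel and Rapisarda (2024) require all variables to be measured together. Malladi and Monshizadeh (2026) distribute samples among agents, but each sample contains the state. Methods for incomplete data (Alsalti et al., 2025) and sensor-to-sensor identification (Brzezinski et al., 2011) extract the linear laws satisfied by simultaneously recorded signals. As shown below, these laws can be far too few to describe the system even when the records determine it.

For static subspaces, exact overlap conditions are known (Whiteley, 1989; Pimentel-Alarcón et al., 2015). Two records of a generic $r$-dimensional subspace, each with a private coordinate, must share $r$ coordinates. Mevel et al. (2002) and Nonnenmacher et al. (2017) exploit dynamics to merge records with small overlaps. They rely on a stochastic model of the excitation, which identifies the state matrix up to similarity. Under arbitrary disturbances, not even its eigenvalues are identifiable.

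Under the assumptions summarized in the abstract and stated in Section 2, the contributions are as follows.

- For every pattern of records, we give a necessary and sufficient rank test for the data to determine the system (Theorem 1). No node has to be observable or to record a state variable.
- We characterize the existence of a data-driven DUIO. When the test holds, we compute the full-state data that Wei et al. (2024) assume to be measured (Theorem 2).
- For generic systems with $n\ge 2r+2$, or without shared inputs, we determine exactly which patterns pass the test (Theorem 3). For arbitrary controllable dynamics and more than $r$ generic sensors per node, we find the sharp pairwise overlap (Corollary 2).

All proofs are in the appendices.

**Notation.** The symbol $\mathrm{col}$ denotes vertical stacking, and $Q^\dagger$ is the pseudoinverse of $Q$. For a polynomial matrix $P(s)$, $\operatorname{span}P$ is its column space over the field $\mathbb R(s)$, and $P_{\mathcal S}$ is its submatrix with rows in $\mathcal S$. The zero polynomial has degree $-\infty$. "Almost every" and "generic" mean outside a proper algebraic subset. All signals are smooth.

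## 2. Preliminaries and Problem Formulation

Consider the system
$$
\Sigma:\qquad \dot x=Ax+Bu+Ed,\qquad y=Cx, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^{n_u}$ and unmeasured disturbance $d\in\mathbb R^{n_d}$. The vector $y$ lists all scalar sensors, including those installed only for the offline experiments. Set
$$G=[B\ E],\qquad \omega=\mathrm{col}(u,d),\qquad r=n_u+n_d\ge1.$$
The entries of $\zeta=\mathrm{col}(u,y)$ are called *signals* and are indexed by a set $\mathcal V$. We put $\epsilon_v=1$ if $v$ is an input and $\epsilon_v=0$ if $v$ is a sensor.

**Assumption 1** (*System class*). The matrices in (1) are unknown, but their dimensions are known. Moreover:

a) $G$ has full column rank and $(A,G)$ is controllable;

b) $\operatorname{rank}CE=n_d$, and $\begin{bmatrix}sI-A&-E\\ C&0\end{bmatrix}$ has full column rank for all $s\in\mathbb C$.

Condition b) concerns all sensors together. It follows from a) if each state variable is one of the sensors.

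Node $i\in\mathcal M=\{1,\dots,M\}$ records a set $\mathcal S_i\subseteq\mathcal V$ in its own experiment, and $\bigcup_i\mathcal S_i=\mathcal V$. Define the polynomial matrix $\Gamma_i(s)$ and the constant matrix $\Theta_i$ by
$$
\Gamma_i(\tfrac{d}{dt})\zeta=\mathrm{col}\big(\zeta_v^{(j)}:\ v\in\mathcal S_i,\ 0\le j\le n-\epsilon_v\big)
=\Theta_i\,\mathrm{col}(x,\omega,\dots,\omega^{(n-1)}).
$$
Sampling this identity gives $Z_i=\Theta_i\Xi_i$. The columns of $Z_i$ are the samples held by node $i$, and $\Xi_i$ is not measured.

**Assumption 2** (*Offline data*). The data are noise-free, and every $\Xi_i$ has full row rank.

**Remark 1.** This is the higher-order counterpart of Assumption 5 of Wei et al. (2024). Derivatives need not be measured. The convolution of a trajectory with a smooth compactly supported kernel is again a trajectory, and its derivatives are integrals of the recorded signals.

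**Definition 1** (*Compatibility and equivalence*). A system $\Sigma'$ is *compatible* with the data if it has the same dimensions as $\Sigma$, satisfies Assumption 1, and $\operatorname{range}\Theta_i'=\operatorname{range}Z_i$ for all $i$. Two systems are *equivalent* if they have the same trajectories $(x,u,y)$ up to a change of state basis. The data *determine* $\Sigma$ if all compatible systems are equivalent.

Compatibility says precisely that $Z_i=\Theta_i'\Xi_i'$ for some $\Xi_i'$ of full row rank.

Online, node $i$ has access to subvectors $u_i$ of $u$ and $y_i$ of $y$, whose entries belong to $\mathcal S_i$. It communicates over a graph with weights $a_{ij}\ge0$ and runs the scheme used by Wei et al. (2024):
$$
\dot z_i=E_iz_i+F_iu_i+L_iy_i+K_i\sum_j a_{ij}(\hat x_j-\hat x_i),\qquad \hat x_i=z_i+H_iy_i. \tag{2}
$$

We call (2) a *DUIO for* $\Sigma$ if, for some nonsingular $T_1$, we have $\hat x_i-T_1x\to0$ for all nodes, trajectories and initial conditions. The matrix $T_1$ is unavoidable when no state is measured. When the model is known, it can be absorbed into the gains. In the spirit of data informativity (van Waarde et al., 2020), a *data-driven DUIO* (D-DUIO) is a single scheme (2) that is a DUIO for every compatible system.

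**Problem 1.** Decide from $Z_1,\dots,Z_M$ whether the data determine $\Sigma$. Characterize the existence of a D-DUIO, and find the patterns $\mathcal S_1,\dots,\mathcal S_M$ that permit its design.

## 3. Model-based Description of the Trajectories

Let $\kappa=\kappa_1\ge\dots\ge\kappa_r\ge1$ be the controllability indices of $(A,G)$, which sum to $n$. Put
$$\Psi(s)=\operatorname{diag}\big([1\ s\ \cdots\ s^{\kappa_l-1}]^\top\big)_{l=1}^r.$$

We use the controller form (Kailath, 1980, Ch. 6). There exist a nonsingular $T$ and an $r\times r$ polynomial matrix $\Omega$, with column degrees $\kappa_l$ and nonsingular leading column coefficient matrix $\Lambda$, such that
$$
(sI-A)T\Psi=G\Omega. \tag{3}
$$
The trajectories are exactly $x=T\Psi(\frac d{dt})\lambda$, $\omega=\Omega(\frac d{dt})\lambda$, with $\lambda$ arbitrary. Conversely, every such pair $(T,\Omega)$ defines through (3) a unique pair $(A,G)$ satisfying Assumption 1a) with these indices, and the dependence is continuous.

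Let $\Omega_u$ consist of the first $n_u$ rows of $\Omega$. Then
$$
\zeta=P(\tfrac d{dt})\lambda,\qquad P=\mathrm{col}(\Omega_u,\,CT\Psi),\qquad \deg P_{vl}<\kappa_l+\epsilon_v. \tag{4}
$$
A matrix with these degree bounds is called *admissible*. Every admissible matrix near $P$ describes a system near $\Sigma$, obtained by keeping $T$ and the other rows of $\Omega$ fixed.

The *leading matrix* of $P$ has as its $(v,l)$ entry the coefficient of $s^{\kappa_l+\epsilon_v-1}$ in $P_{vl}$. We call $P_{\mathcal S}$ *complete* if its leading matrix and all its values $P_{\mathcal S}(s)$, $s\in\mathbb C$, have full column rank. This is the minimal-basis property of Forney (1975), with shifted degrees.

For $k\ge0$, define the real vector spaces
$$
\mathcal P_k=\{p\in\mathbb R[s]^{\mathcal V}:\deg p_v<k+\epsilon_v\ \ \forall v\},\qquad
\mathcal W_k=\mathcal P_k\cap\operatorname{span}P,
$$
and set
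$$\mu=r(\kappa+1)-n.$$

**Lemma 1** (*Polynomial description*). Under Assumption 1a), condition 1b) holds if and only if $P$ is complete. Under Assumption 1, the following hold.

i) Let $P_{\mathcal S}$ be complete and $g\in\mathbb R(s)^r$. Then $(Pg)_v$ is a polynomial of degree less than $k+\epsilon_v$ for all $v\in\mathcal S$ if and only if $g$ is polynomial with $\deg g_l\le k-\kappa_l$ for all $l$.

ii) $\dim\mathcal W_k\ge r(k+1)-n$, with equality if and only if $k\ge\kappa-1$.

iii) Let $\hat P$ have $r$ columns $\hat p_l\in\mathcal W_{k_l}$, independent over $\mathbb R(s)$, with $\sum_lk_l=n$. Define $\hat\Psi$ as $\Psi$, with $k_l$ in place of $\kappa_l$. Then, in a suitable state basis, the trajectories of $\Sigma$ are exactly $x=\hat\Psi(\frac d{dt})\lambda$, $\zeta=\hat P(\frac d{dt})\lambda$.

iv) Two systems of the same dimensions are equivalent if and only if their matrices $P$ have the same span.

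## 4. Distributed Data-driven State Estimation

### 4.1 When the records determine the system

Node $i$ can compute $R_i(s)=(I-Z_iZ_i^\dagger)\Gamma_i(s)$ from its own data.

**Lemma 2** (*Content of a record*). Let Assumptions 1–2 hold. A vector $p\in\mathbb R(s)^{\mathcal V}$ satisfies $R_ip=0$ if and only if $p_{\mathcal S_i}\in\operatorname{span}P_{\mathcal S_i}$. A system $\Sigma'$ of the same dimensions that satisfies Assumption 1 is compatible if and only if $\operatorname{span}P'_{\mathcal S_i}=\operatorname{span}P_{\mathcal S_i}$ for all $i$.

The stacked equations $R_ip=0$ may have many solutions outside $\operatorname{span}P$. We keep only those of low degree:
$$
\hat{\mathcal W}_k=\{p\in\mathcal P_k:\ R_i(s)p(s)\equiv0\ \ \forall i\in\mathcal M\}. \tag{5}
$$
In terms of the coefficients of $p$, this is the kernel of a constant matrix built from the data.

**Theorem 1** (*Exact test*). Under Assumptions 1–2, the following are equivalent:

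i) the data determine $\Sigma$;

ii) for some $k\in\{1,\dots,n\}$,
$$
\dim\hat{\mathcal W}_{k-1}=rk-n\quad\text{and}\quad\dim\hat{\mathcal W}_k=r(k+1)-n; \tag{6}
$$

iii) $\dim\hat{\mathcal W}_\kappa=\mu$.

If (6) holds, then $\hat{\mathcal W}_j=\mathcal W_j$ for all $j\le k$, and $k\ge\kappa$. If the conditions fail, every neighborhood of $\Sigma$ contains a continuum of pairwise inequivalent compatible systems.

Thus, although the set of compatible systems is defined by nonlinear constraints, its global uniqueness is decided by linear algebra.

### 4.2 Existence and construction of a D-DUIO

Suppose that (6) holds. For $l=1,\dots,r$, choose $\hat p_l\in\hat{\mathcal W}_{k_l}$ outside the span of $\hat p_1,\dots,\hat p_{l-1}$, with $k_l$ as small as possible. Collect these vectors as the columns of $\hat P=\mathrm{col}(\hat P_u,\hat P_y)$.

For a polynomial matrix $Q$ with $r$ columns, let $[Q]$ list the coefficients of $s^0,\dots,s^{k_l}$ of column $l$, for $l=1,\dots,r$. Define the *virtual data*
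$$
X=[\hat\Psi],\quad \dot X=[s\hat\Psi],\quad U=[\hat P_u],\quad Y=[\hat P_y],\quad \dot Y=[s\hat P_y]. \tag{7}
$$
Let the columns of $N$ be a basis of $\ker\mathrm{col}(X,U)$, and define $\hat\Sigma$ by
$$
[\hat A\ \hat B]=\dot X\,\mathrm{col}(X,U)^\dagger,\qquad \hat E=\dot XN,\qquad \hat C=YX^\dagger. \tag{8}
$$

**Theorem 2** (*Existence and construction*). Under Assumptions 1–2, a D-DUIO exists if and only if (6) holds for some $k$ and $\Sigma$ admits a DUIO. Moreover, whenever (6) holds:

i) the $n+r$ columns of (7) are samples of trajectories of $\Sigma$ in one state basis, and $\mathrm{col}(X,U,D)$ is nonsingular, where $D$ contains the corresponding disturbance samples;

ii) $\hat\Sigma$ is equivalent to $\Sigma$, so every DUIO for $\hat\Sigma$ is a D-DUIO.

By i), the virtual data supply what Assumptions 4–5 of Wei et al. (2024) require. By ii), any model-based design can also be used. If the observer estimates the state of $\hat\Sigma$, then $\hat C\hat x_i-y\to0$. Every node therefore reconstructs every sensor, including those removed after the experiments. In particular, it recovers the physical state if each state variable was recorded by some node.

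**Remark 2** (*Distributed computation*). Let $\Pi_i$ be the orthogonal projector on $\mathcal P_k$ with kernel $\{p:R_ip=0\}$. On an undirected connected graph, run
$$\dot N_i=-\Pi_iN_i+\sum_ja_{ij}(N_j-N_i),\qquad N_i(0)=I,$$
a flow of the type studied by Shi et al. (2017). Its matrix is symmetric and negative semidefinite, with kernel $\mathbf 1\otimes\hat{\mathcal W}_k$. Hence every $N_i$ converges to the projector onto $\hat{\mathcal W}_k$, and no raw data are exchanged.

### 4.3 How much the records must overlap

For generic $(A,G)$, the controllability indices differ by at most one. Then $\kappa=\lceil n/r\rceil$ and $r\le\mu\le2r-1$. Give signal $v$ the weight $w_v=\kappa+\epsilon_v$, and write
$$
w(\mathcal S)=\sum_{v\in\mathcal S}w_v,\qquad \mathcal S_{\mathcal J}=\bigcup_{i\in\mathcal J}\mathcal S_i,\qquad \mathcal M_+=\{i:|\mathcal S_i|>r\}.
$$

**Theorem 3** (*Exact overlap condition*). Fix the dimensions and the sets $\mathcal S_i$, with $r\le n$ and $|\mathcal V|>r$. Suppose that $n\ge2r+2$, or that no input is recorded by two nodes. Then almost every $\Sigma$ satisfies Assumption 1 and, for all data satisfying Assumption 2,
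$$
\dim\hat{\mathcal W}_\kappa=w(\mathcal V)-\min_\pi\sum_{\mathcal J\in\pi}\big(w(\mathcal S_{\mathcal J})-\mu\big), \tag{9}
$$
where $\pi$ ranges over the partitions of $\mathcal M_+$, and the sum is zero if $\mathcal M_+$ is empty. Consequently, the data determine $\Sigma$ if and only if
$$
\sum_{\mathcal J\in\pi}\big(w(\mathcal S_{\mathcal J})-\mu\big)\ \ge\ w(\mathcal V)-\mu\qquad\text{for every partition }\pi\text{ of }\mathcal M_+. \tag{10}
$$
The same holds within the class $C=\mathrm{col}(I_n,C')$, where the state variables are among the sensors.

**Remark 3** (*Meaning of the count*). Generically, records with at most $r$ signals contribute nothing. The other records must cover $\mathcal V$. If they are split into $m$ groups, the repeated occurrences of signals across groups must have total weight at least $\mu(m-1)$.

Each shared signal thus counts about $n/r$ times, while the threshold $\mu$ stays below $2r$. If $n\ge2r^2+2$, then $\kappa\ge\mu$, and (10) reduces to coverage and connectedness of the overlaps. At the other extreme, $n=r$ and $n_u=0$, it is the known static condition.

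**Corollary 1** (*Generic D-DUIO*). In the setting of Theorem 3, let the communication graph be undirected and connected. Suppose that every node has at least $r$ online signals and that one node has more. Then, for almost every $\Sigma$, a D-DUIO exists if and only if (10) holds.

The dynamics need not be generic if the sensors are.

**Corollary 2** (*Arbitrary dynamics*). Fix any $(A,G)$ satisfying Assumption 1a), with largest controllability index $\kappa$, and put
$$\tau=\lceil\mu/\kappa\rceil=r-\lfloor(n-r)/\kappa\rfloor.$$
Let every node record more than $r$ sensors. For almost every $C$, under Assumption 2:

i) the data determine $\Sigma$ if the graph joining nodes that share at least $\tau$ sensors is connected;

ii) they do not if the nodes split into two nonempty groups that share no input and fewer than $\tau$ sensors.

## 5. Examples

### 5.1 Two unknown forces and one shared sensor

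Consider $\ddot q=-Kq+d$ with $q,d\in\mathbb R^2$. Here $n=4$ and $r=\kappa=\mu=2$. The sensors are
$$
\zeta_1=\dot q_1,\quad\zeta_2=q_2,\quad\zeta_3=q_1+\dot q_2,\quad\zeta_4=\dot q_1+q_2,\quad\zeta_5=q_1,
$$
and $\mathcal S_1=\{1,2,3\}$, $\mathcal S_2=\{3,4,5\}$. Each record yields one law:
$$
sp_3=p_1+s^2p_2,\qquad p_3=sp_4+(1-s^2)p_5.
$$
These laws leave three signals free, whereas the system has only two. Their solutions of degree at most one are
$$
p=(\alpha s,\ \beta,\ \alpha+\beta s,\ \beta+\alpha s,\ \alpha),\qquad\alpha,\beta\in\mathbb R.
$$
Hence $\dim\hat{\mathcal W}_1=0$ and $\dim\hat{\mathcal W}_2=2$, so (6) holds. The data certify that $\zeta_4=\zeta_1+\zeta_2$. These three signals were never recorded together, and the identity does not follow from the two laws alone.

### 5.2 Comparison of recording patterns

Let $n=100$, $r=10$, $n_u=0$ and $C=I$, with generic dynamics. Suppose that each experiment records 11 state variables. Each record yields one law, so stacking local laws requires at least $90$ experiments. By Theorem 3, ten experiments that cover the state and overlap in a chain suffice. With ten channels per experiment, no number of experiments suffices.

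Next let $n=6$, $r=3$ and $n_u=0$, so that $\kappa=2$ and $\mu=3$. Arrange $M\ge3$ nodes in a ring. Each records at least four sensors, and each adjacent pair shares one sensor that no other node records. The partition into singletons requires $2M\ge3(M-1)$, and partitions into two groups require $4\ge3$. A triangle therefore determines a generic system, although no single overlap is large enough. Longer rings do not.

## 6. Conclusions

Under Assumptions 1–2, a rank test decides whether separate partial records determine a linear system. The same test is exactly what a data-driven DUIO requires beyond model-based solvability. For generic systems of large order, one shared signal per overlap is enough.

The results concern exact data and controllable systems, and sensitivity to noise has not been analyzed. Theorem 3 leaves open the case in which inputs are shared and $n\le2r+1$. Theorems 1 and 2 do cover that case.

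## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $s\in\mathbb C$. By controllability, $\ker[sI-A,\ -G]$ has dimension $r$. Since $\Psi(s)$ is injective, (3) shows that $\xi\mapsto(T\Psi(s)\xi,\Omega(s)\xi)$ is a bijection onto this kernel. Thus $P(s)$ is injective if and only if the pencil in Assumption 1b) is injective at $s$.

By (3), the leading column coefficient matrix of $T\Psi$ is $G\Lambda$. The leading matrix of $P$ is therefore
$$\begin{bmatrix}I&0\\CB&CE\end{bmatrix}\Lambda,$$
which is injective if and only if $CE$ is. This proves the first claim.

i) Sufficiency follows from (4). Conversely, $P_{\mathcal S}$ has a polynomial left inverse, so $g$ is polynomial. If $g\ne0$, put $k'=\max_l(\deg g_l+\kappa_l)$. The coefficients of $s^{k'+\epsilon_v-1}$ in $(Pg)_v$, $v\in\mathcal S$, form the product of the leading matrix of $P_{\mathcal S}$ with a nonzero vector. They are not all zero, so $k'\le k$.

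ii) By i), $\dim\mathcal W_k=\sum_l\max(k+1-\kappa_l,0)$.

iii) By i), $\hat P=PQ$ with $Q$ polynomial and $\deg Q_{ml}\le k_l-\kappa_m$. The nonzero polynomial $\det Q$ has degree at most $\sum k_l-\sum\kappa_m=0$, so $Q$ is unimodular.

Column $l$ of $\Psi Q$ has degree less than $k_l$. Hence $\Psi Q=T_0\hat\Psi$ for a constant $n\times n$ matrix $T_0$. If $a^\top T_0=0$, then $a^\top\Psi\equiv0$, so $a=0$. Thus $T_0$ is nonsingular. Replacing $\lambda$ by $Q(\frac d{dt})\lambda$ and $x$ by $(TT_0)^{-1}x$ gives the claim.

iv) If the spans agree, apply iii) with $\hat P=P'$. Conversely, the polynomial rows annihilating all trajectories $\zeta$ are exactly those annihilating $P$. The trajectories therefore determine $\operatorname{span}P$. ∎

**Lemma 2.** By Assumption 2, $\operatorname{range}Z_i=\operatorname{range}\Theta_i$. By (4),
$$
a^\top\Theta_i=0\iff a^\top\Gamma_i(s)P(s)\equiv0. \tag{11}
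$$
The rows $a^\top\Gamma_i$ are all the polynomial rows supported on $\mathcal S_i$ whose entry $v$ has degree at most $n-\epsilon_v$. So the real row space of $R_i$ consists of all left annihilators of $P_{\mathcal S_i}$ with these degree bounds.

We show that these annihilators span the left kernel over $\mathbb R(s)$. Fix a nonsingular submatrix of $P_{\mathcal S_i}$ of maximal size. For each remaining row, Cramer's rule gives an annihilator whose entries are, up to sign, minors of this submatrix bordered by that row. These annihilators form a basis of the left kernel. The minor in position $v$ omits row $v$, so its degree is at most
$$\sum_l(\kappa_l-1)+n_u-\epsilon_v\le n-\epsilon_v.$$
This proves the first claim.

The same argument applies to any compatible $\Sigma'$, with the same $R_i$, so the local spans agree. Conversely, if they agree, (11) gives $\operatorname{range}\Theta_i'=\operatorname{range}\Theta_i$. ∎

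## Appendix B. Proof of Theorem 1

By Lemma 2, $\mathcal W_j'\subseteq\hat{\mathcal W}_j$ for every compatible $\Sigma'$ and every $j$.

ii) ⇒ i). Let $\Sigma'$ be compatible. Lemma 1ii) and (6) force $\mathcal W_j'=\hat{\mathcal W}_j$ for $j=k-1,k$. The equality at $j=k-1$ gives $\kappa'\le k$. Hence the columns of $P'$ belong to $\mathcal W_k'=\hat{\mathcal W}_k$, and $\operatorname{span}P'$ equals the $\mathbb R(s)$-span of $\hat{\mathcal W}_k$. This span does not depend on $\Sigma'$, so Lemma 1iv) applies. Intersecting with $\mathcal P_j$ also gives $\hat{\mathcal W}_j=\mathcal W_j$ for $j\le k$.

iii) ⇒ ii). We have $\hat{\mathcal W}_\kappa=\mathcal W_\kappa$, and hence $\hat{\mathcal W}_{\kappa-1}=\mathcal W_{\kappa-1}$. By Lemma 1ii), (6) holds with $k=\kappa$.

i) ⇒ iii). Suppose that iii) fails, and take $p\in\hat{\mathcal W}_\kappa\setminus\mathcal W_\kappa$. Let $P^\eta$ be obtained by adding $\eta p$ to the first column of $P$. It is admissible because $\kappa_1=\kappa$.

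Completeness is an open condition, since it requires full rank of the homogenized matrix on the compact complex projective line. For small real $\eta$, the matrix $P^\eta$ therefore describes a system near $\Sigma$ that satisfies Assumption 1.

By Lemma 2, $\operatorname{span}P^\eta_{\mathcal S_i}\subseteq\operatorname{span}P_{\mathcal S_i}$. The rank cannot drop for small $\eta$, so equality holds and the system is compatible.

If two different values of $\eta$ gave the same $r$-dimensional span, that span would contain $p$ and all columns of $P$. This is impossible because $p\notin\operatorname{span}P$. The systems are thus pairwise inequivalent. ∎

## Appendix C. Proof of Theorem 2

**Construction and sufficiency.** Let (6) hold. Then $\hat{\mathcal W}_j=\mathcal W_j$ for $j\le\kappa$. By Lemma 1i), the $\mathbb R(s)$-span of $\mathcal W_j$ has dimension $|\{l:\kappa_l\le j\}|$. The chosen integers $k_l$ are therefore the controllability indices in increasing order, and Lemma 1iii) applies. We work in the basis it provides.

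Column $(l,j)$ of (7) is the sample at $t=0$ of the trajectory with $\lambda_l=t^j/j!$ and all other entries of $\lambda$ zero. Thus
$$\dot X=AX+BU+ED,\qquad Y=CX.$$
By the form of $\hat\Psi$, the matrix $\mathrm{col}(X,\dot X)$ has full column rank $n+r$. Hence the square matrix $\mathrm{col}(X,U,D)$ is nonsingular, which proves i).

It follows that $\hat C=C$ and $\hat E=E\,DN$, with $DN$ nonsingular. The columns of $[\hat A-A\ \ \hat B-B]$ lie in $\operatorname{range}E$. So $\hat\Sigma$ and $\Sigma$ have the same trajectories $(x,u,y)$. Equivalent systems have the same DUIOs, and all compatible systems are equivalent by Theorem 1. This proves ii) and sufficiency.

**Necessity.** Let (2) be a D-DUIO. In particular, it is a DUIO for $\Sigma$, with some matrix $T_1$.

Take $\lambda=\xi e^{st}$, where $s>0$ is not an eigenvalue of the interconnected observer. The observer has a solution proportional to $e^{st}$. The errors $\hat x_i-T_1x$ are then proportional to $e^{st}$ and tend to zero, so they vanish. The consensus terms vanish too, and (2) gives
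$$(sI-E_i)T_1x=F_iu_i+\big(L_i+(sI-E_i)H_i\big)y_i.$$
This holds for all $\xi$ and infinitely many $s$. With $V=T_1T\Psi$, we obtain
$$V=O_iP_{\mathcal S_i},$$
where the rational matrix $O_i$ depends only on the observer.

For any compatible $\Sigma'$, the same argument gives $V'=O_iP'_{\mathcal S_i}$. By Lemma 2, $P'_{\mathcal S_i}=P_{\mathcal S_i}Q_i$ for some rational $Q_i$. Therefore $V'=VQ_i$ for every $i$. Since $V$ has full column rank, all $Q_i$ equal one matrix $Q$.

The records cover $\mathcal V$, so $P'=PQ$. Both matrices have rank $r$, so their spans agree. The data thus determine $\Sigma$, and Theorem 1 gives (6). ∎

## Appendix D. Three counting lemmas

For positive integer weights $w_v$, a *model* $\phi$ consists of a finite-dimensional real space $\mathcal X$ and linear maps $\phi_v:\mathcal X\to\mathbb R^{w_v}$. Let $\mathcal I$ be a nonempty set of nodes. A family $(g_i)_{i\in\mathcal I}$ in $\mathcal X$ is *matching* if
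$$\phi_v(g_i)=\phi_v(g_j)\qquad\text{whenever }v\in\mathcal S_i\cap\mathcal S_j.$$
Let $f_\phi(\mathcal I)$ be the dimension of the space of matching families modulo the constant ones.

For a partition $\pi$ of $\mathcal I$ and a real $\nu\ge0$, put
$$
c_w(\pi)=\sum_{\mathcal J\in\pi}w(\mathcal S_{\mathcal J})-w(\mathcal S_{\mathcal I}),\qquad
\Delta_{\nu,w}(\mathcal I)=\max_\pi\big[\nu(|\pi|-1)-c_w(\pi)\big]\ge0.
$$
A number in place of $w$ denotes constant weights. Refining each block of $\pi$ optimally gives
$$
\sum_{\mathcal J\in\pi}\Delta_{\nu,w}(\mathcal J)+\nu(|\pi|-1)-c_w(\pi)\le\Delta_{\nu,w}(\mathcal I). \tag{12}
$$

Matching families correspond bijectively to the kernel of
$$
\Phi_{\mathcal I}:\big((g_i)_{i\in\mathcal I},(p_v)_{v\in\mathcal S_{\mathcal I}}\big)\mapsto\big(\phi_v(g_i)-p_v\big)_{i\in\mathcal I,\,v\in\mathcal S_i}.
$$
Its left kernel $\mathcal N(\mathcal I)$ consists of the families $(\sigma_{iv})$ with
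$$
\sum_i\sigma_{iv}=0\ \ \forall v,\qquad \sum_v\sigma_{iv}^\top\phi_v=0\ \ \forall i. \tag{13}
$$
Applying rank–nullity to $\mathcal I$ and to each block of $\pi$ yields
$$
f_\phi(\mathcal I)=\sum_{\mathcal J\in\pi}f_\phi(\mathcal J)+(|\pi|-1)\dim\mathcal X-c_w(\pi)+\Big[\dim\mathcal N(\mathcal I)-\sum_{\mathcal J\in\pi}\dim\mathcal N(\mathcal J)\Big]. \tag{14}
$$
Extension by zero embeds $\bigoplus_{\mathcal J}\mathcal N(\mathcal J)$ in $\mathcal N(\mathcal I)$, so the bracket is nonnegative. Hence
$$
f_\phi\ge\Delta_{\dim\mathcal X,\,w}. \tag{15}
$$

The first lemma is a form of the generic hyperplane theorem of Lovász (1977). We include a proof.

**Lemma 3** (*Adding a generic column*). Suppose that $\dim\mathcal X+1\le\nu$ and that $f_\phi\le\Delta_{\nu,w}$ on all nonempty node sets. For almost every $(h_v)$, the model $\phi'_v(g,\gamma)=\phi_v(g)+\gamma h_v$ on $\mathcal X\oplus\mathbb R$ satisfies the same bound.

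*Proof.* Choose $h$ so that all maps $\Phi'_{\mathcal I}$ attain their largest rank over $h$, and use induction on $|\mathcal I|$.

Suppose first that $\gamma_i$ is independent of $i$ in every matching family $(g_i,\gamma_i)$. Subtracting a constant family shows that $f_{\phi'}(\mathcal I)=f_\phi(\mathcal I)$. This covers $|\mathcal I|=1$.

Otherwise, fix a matching family with nonconstant $\gamma$. At a point of largest rank of an affine matrix family, every directional derivative maps the kernel into the range. Indeed, a small perturbation would otherwise increase the rank. Perturbing $h$ in an arbitrary direction $h'$ therefore gives
$$\sum_{i,v}\gamma_i\,\sigma_{iv}^\top h'_v=0\qquad\text{for all }\sigma\in\mathcal N'(\mathcal I).$$
So $\sum_i\gamma_i\sigma_{iv}=0$ for every $v$, and $(\gamma_i\sigma_{iv})$ again satisfies (13) for $\phi'$.

Thus $\mathcal N'(\mathcal I)$ is invariant under multiplication by any polynomial in $\gamma_i$. This includes the indicators of the level sets of $\gamma$. For the partition $\pi$ into these level sets, the bracket in (14) vanishes. Its blocks are proper subsets of $\mathcal I$, so the induction hypothesis and (12) finish the proof. ∎

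From now on $w_v=\kappa+\epsilon_v$, and $\mathbb R^{w_v}$ is identified with the polynomials of degree less than $w_v$. For $e\in\{0,\dots,\kappa-1\}^r$, a *model of type* $e$ is given by
$$
\mathcal X=\{g\in\mathbb R[s]^r:\deg g_l\le e_l\},\qquad\phi_v(g)=(Pg)_v,\qquad\deg P_{vl}<w_v-e_l.
$$
Let $f_e(\mathcal I)$ be the minimum of $f_\phi(\mathcal I)$ over such $P$. It is attained for almost every $P$.

Lemma 3 handles the columns with $e_l=0$. A column with $e_l>0$ occurs together with its multiples by powers of $s$, and these are not independent generic vectors. The next lemma reduces the number of such columns. It is an explicit version of the classical degeneration of a vector bundle on the projective line to a less balanced one.

**Lemma 4** (*Unbalancing*). If $\kappa-2\ge e_1\ge e_2\ge1$ and $e'=(e_1+1,e_2-1,e_3,\dots,e_r)$, then $f_e\le f_{e'}$.

*Proof.* Take a model of type $e'$ whose first two columns are $p$ and $q$. Put $m=e_1-e_2+1$, and write $q=q^0+s^mq^1$ with $\deg q^0<m$. For $\eta\ne0$, the columns
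$$P_1=p+\eta q^1,\qquad P_2=s^mp-\eta q^0$$
satisfy the degree bounds of type $e$, and $s^mP_1-P_2=\eta q$.

For the first two components of $g$, use the basis
$$
(s^j,0)\ \ (0\le j\le e_1),\qquad(0,s^{e_2}),\qquad\eta^{-1}(s^{m+j},-s^j)\ \ (0\le j<e_2).
$$
As $\eta\to0$, the images of these vectors tend to $s^jp$, $s^{e_1+1}p$ and $s^jq$, respectively. In these bases, $\Phi_{\mathcal I}$ converges to the map of the given model of type $e'$. Lower semicontinuity of the rank gives the claim. ∎

**Lemma 5** (*Upper bound*). Put $\rho=\sum_le_l$ and $a=\lceil\rho/(\kappa-1)\rceil$, with $a=0$ if $\rho=0$. Let $\nu\ge r+\rho$, and let $\bar w\ge\kappa$ bound the weight of every signal belonging to two records. Then $f_e\le\Delta_{\nu,w}$ in each of the following cases:

a) $a\le1$;

b) $a\bar w\le\nu$;

c) $\rho=\kappa\ge4$ and $3\bar w\le2\nu$.

*Proof.* Apply Lemma 4, after reordering, as long as two entries of $e$ lie in $[1,\kappa-2]$. Each step increases $\sum e_l^2$, so the process terminates. Then exactly $a$ entries are nonzero, and all of them except at most one equal $\kappa-1$.

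The full model has dimension $r+\rho\le\nu$, so Lemma 3 allows the other $r-a$ columns to be added one at a time. It suffices to choose the first $a$ columns so that their model satisfies $f\le\Delta_{\nu,w}$ on every node set.

We use two observations. Let $m$ be the number of connected components of the overlap graph of a node set. The partition into these components gives $\Delta_{\nu,w}\ge\nu(m-1)$, for any $\nu$ and $w$. Also, $c_w\le\bar w\,c_1$, so
$$
\theta\bar w\le\nu\quad\Longrightarrow\quad\kappa\Delta_{\theta,1}\le\bar w\,\Delta_{\theta,1}\le\Delta_{\nu,w}. \tag{16}
$$

a) If $a=0$, then $f=0$. If $a=1$, take a column of ones. Matching families are constant on components, so $f=(e_1+1)(m-1)\le\nu(m-1)$.

b) Apply Lemma 3 $a$ times with unit weights, starting from the zero space. This gives a constant matrix with $a$ columns whose model on $\mathbb R^a$ satisfies $f\le\Delta_{a,1}$. Use it for the first $a$ columns of $P$. The matching equations separate according to the powers $s^0,\dots,s^{\kappa-1}$. Hence $f\le\kappa\Delta_{a,1}$, and (16) applies.

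c) The nonzero entries of $e$ are $\kappa-1$ and $1$. Take $P_{v1}=1$ and $P_{v2}=b_v+b'_vs^2$, which is allowed because $\kappa\ge4$. Write $g_1=\sum_j\alpha_js^j$ and $g_2=\beta_0+\beta_1s$. The model is the direct sum of the two models
$$
(\alpha_j,\alpha_{j+2},\beta_j)\mapsto(\alpha_j+\beta_jb_v,\ \alpha_{j+2}+\beta_jb_v'),\qquad j=0,1,
$$
and of $\kappa-4$ identity models on $\mathbb R$.

The identity model on $\mathbb R^2$ has $f=2(m-1)\le\Delta_{3,2}$. By Lemma 3, for generic $(b,b')$ each displayed model has $f\le\Delta_{3,2}=2\Delta_{3/2,1}$. Each remaining summand has $f=m-1\le\Delta_{3/2,1}$. In total $f\le\kappa\Delta_{3/2,1}$, and (16) applies. ∎

## Appendix E. Proofs of Theorem 3 and its corollaries

**Theorem 3.** We first prove the result for almost every admissible $P$, with indices differing by at most one.

*Step 1: local ranks.* If $|\mathcal S|\le r$, then $P_{\mathcal S}$ generically has full row rank over $\mathbb R(s)$. By Lemma 2, such a record imposes no constraint in (5).

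Let $|\mathcal S|>r$. At each point of the complex projective line, evaluation maps the complex admissible matrices onto all $|\mathcal S|\times r$ matrices. At infinity, evaluation means taking the leading matrix. Rank deficiency has codimension $|\mathcal S|-r+1\ge2$. Its union over the line is therefore a proper algebraic set, so $P_{\mathcal S}$ is generically complete. This includes $\mathcal S=\mathcal V$.

*Step 2: reduction to matching families.* If $\mathcal M_+$ is empty, (9) follows from Step 1. Otherwise, let $\phi$ be the model of type $e_l=\kappa-\kappa_l$ defined by $P$. Then $\rho=r\kappa-n$ and $\dim\mathcal X=r+\rho=\mu$.

By Lemmas 1i) and 2, a vector $p\in\mathcal P_\kappa$ belongs to $\hat{\mathcal W}_\kappa$ if and only if $p_{\mathcal S_i}=P_{\mathcal S_i}g_i$ with $g_i\in\mathcal X$ for every $i\in\mathcal M_+$. The $g_i$ are unique and form a matching family, and every matching family occurs. The entries of $p$ outside $\mathcal S_{\mathcal M_+}$ are free. Therefore
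$$
\dim\hat{\mathcal W}_\kappa=\mu+f_\phi(\mathcal M_+)+w(\mathcal V)-w(\mathcal S_{\mathcal M_+}). \tag{17}
$$
So (9) is equivalent to $f_\phi(\mathcal M_+)=\Delta_{\mu,w}(\mathcal M_+)$. The lower bound is (15).

*Step 3: upper bound.* We apply Lemma 5 with $\nu=\mu$. Case a) covers $a\le1$. Let $a\ge2$ and $k=\kappa-1\ge1$. Since $\rho\le r-1$ and $\rho\ge(a-1)k+1$,
$$
\mu\ge2\rho+1\ge2(a-1)k+3. \tag{18}
$$

If no input is shared, take $\bar w=\kappa$. Then $\mu-a\bar w\ge(a-2)(k-1)+1>0$, so case b) applies.

If $n\ge2r+2$, then $k\ge2$. Taking $\bar w=\kappa+1$ gives
$$\mu-a\bar w\ge(a-2)(k-2)-1.$$
Case b) applies unless both inequalities in (18) are equalities and $(a-2)(k-2)=0$. In that event $\rho=r-1$. The value $k=2$ would give $n=3r-\rho=2r+1$, which is excluded. Hence $a=2$ and $k\ge3$. Then $\rho=\kappa\ge4$ and $\mu=2\kappa+1$, so case c) applies.

*Step 4: passage to generic systems.* Consider the triples $(A,G,C)$ for which Assumption 1 or (9) fails, with (5) computed from $\operatorname{range}\Theta_i$. They form a semialgebraic set.

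Suppose that this set has nonempty interior. The interior then contains a system satisfying Assumption 1a) whose indices differ by at most one. By Section 3, all admissible matrices near its $P$ describe systems in the set. This contradicts Steps 1–3. A semialgebraic set with empty interior lies in a proper algebraic set, so (9) holds generically.

The exceptional set is invariant under changes of state basis. An open subset of it within the class $C=\mathrm{col}(I_n,C')$ would therefore generate an open subset in the full space. So the conclusion holds within that class too.

Finally, $\dim\hat{\mathcal W}_\kappa\ge\mu$ always holds. Condition (10) now follows from (9) and Theorem 1. ∎

**Corollary 1.** Let $B_i^p$ consist of the columns of $G$ whose inputs are unknown online to node $i$, and write $y_i=C_ix$. Wei et al. (2024, Theorem 1 and Appendix E) prove the following. On an undirected connected graph, a DUIO exists if every $C_iB_i^p$ has full column rank and one triple $(A,B_i^p,C_i)$ has no invariant zero with $\operatorname{Re}s\ge0$.

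Each $C_iB_i^p$ has at least as many rows as columns, so the first condition is generic. For the node with more than $r$ online signals, the corresponding rows of $P$ are generically complete, by Steps 1 and 4. The first claim of Lemma 1, with $B_i^p$ in place of $E$, shows that its triple has no invariant zeros. Theorems 2 and 3 complete the proof. ∎

**Corollary 2.** As $C$ varies, $CT\Psi$ ranges over all admissible sensor rows. By the argument of Step 1, every $P_{\mathcal S_i}$ is generically complete. So Assumption 1 holds, and (17) applies with $e_l=\kappa-\kappa_l$. By Theorem 1, the data determine $\Sigma$ if and only if $f_\phi(\mathcal M)=0$.

In case ii), (15) gives $f_\phi(\mathcal M)\ge\mu-\kappa(\tau-1)>0$.

For case i), note that $a\le\tau$. This is clear if $a=0$. Otherwise $r\ge a$ and $\rho>(a-1)(\kappa-1)$, so $\mu>(a-1)\kappa$.

Apply Lemma 5b) to two records consisting of the same $\tau$ sensors, with $\bar w=\kappa$ and $\nu=\kappa\tau\ge\mu$. Here $\Delta_{\nu,w}=0$. Hence any $\tau$ generic sensor rows define an injective map on $\mathcal X$. A matching family therefore has $g_i=g_j$ whenever nodes $i$ and $j$ share $\tau$ sensors. By connectedness, it is constant. ∎
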